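\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\AR}{\mathit{AsymRatio}}
\newcommand{\MAP}{\mathit{MAP}}
\newcommand{\SBW}{\mathit{SBW}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\DPLL}{\mathrm{DPLL}}
\newcommand{\BD}{\mathrm{BD}}

\title{Between the Extremes of Goal Asymmetry:\\
Proof Size in MAP and SBW, and Backdoor Size in MAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoffmann, Gomes and Selman relate the difficulty of proving a plan optimal to $\AR$, the cost of the hardest single goal divided by the cost of all goals together. In their synthetic domain MAP they prove an exponential resolution lower bound at minimum $\AR$, and give logarithmic DPLL refutations at maximum $\AR$. We treat the whole scale, for the same CNF encoding. Let $n$ be the size parameter, and $m=(n-\frac12)(1-\AR)$. For all $m\ge2$ and $n\ge7$, the smallest resolution and DPLL refutations of MAP have size $2^{\Theta(m+\log n)}$, and the smallest unit propagation backdoors have size $\Theta(mn)$. For $m=1$ we prove the conjecture that the smallest backdoors have size exactly $\lceil\log_2 n\rceil$. So backdoors are logarithmic only at the last point of the scale. We also prove the conjectured exponential lower bound for the block stacking domain SBW. In both domains, polynomial-size refutations exist if and only if $1-\AR=O((\log n)/n)$.
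\end{abstract}

\section{Introduction}

A SAT-based planner certifies that a plan is optimal by refuting a formula which asks for a plan one step shorter. Two such formulas of the same size can differ enormously in difficulty. Hoffmann, Gomes and Selman \cite{HGS} traced this difference to the way in which the plan length is shared among the goals. They supported their explanation with experiments, and with a proof that the two most extreme ways of sharing are separated by a doubly exponential gap. Most tasks in their experiments lie between the extremes, where those theorems do not apply. This paper determines what happens there, in their two synthetic planning domains.

\subsection{Goal Asymmetry}

If $cost(C)$ is the length of a shortest plan achieving $C$, then a task with goal set $G$ has
\[
\AR=\max_{g\in G}cost(g)\Big/cost\Big(\bigwedge_{g\in G}g\Big).
\]
In MAP, an agent starts at the hub of a star with one long arm. It must visit a node at odd distance $k$ on that arm, and $m=n-(k+1)/2$ other neighbors of the hub. This takes $2n-1$ steps, so $\AR=k/(2n-1)$. The formula $\MAP_n^k$ asks for a plan with $2n-2$ steps. The \emph{symmetrical case} is $k=1$, and the \emph{asymmetrical case} is $k=2n-3$, that is, $m=1$. In SBW, $n$ blocks must be stacked, $k$ of them in a prescribed order.

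The main result of \cite{HGS} is that $\MAP_n^1$ needs resolution refutations of size $\exp(\Omega(n/\log^2n))$, whereas $\MAP_n^{2n-3}$ has a DPLL refutation that branches on only $\lceil\log_2n\rceil$ variables. A set of branching variables that suffices for a refutation is called a \emph{backdoor}. The authors ask how large the optimal backdoors are for general $k$, and where they become logarithmic. They conjecture that $\lceil\log_2n\rceil$ is optimal in the asymmetrical case, having checked this for $n\le8$. They also conjecture an exponential DPLL lower bound for the symmetrical case of SBW.

\subsection{Results Overview}

All our results concern the simplified Graphplan-based encoding analyzed in \cite{HGS}. For MAP with $n\ge7$, the minimum sizes are as follows. The hidden constants depend on neither $n$ nor $k$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
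 & DPLL refutation & backdoor\\\hline
$m\ge2$ (every $k\le2n-5$) & $2^{\Theta(m+\log n)}$ & $\Theta(mn)$\\\hline
$m=1$ ($k=2n-3$) & $2\lceil\log_2n\rceil+1$ & $\lceil\log_2n\rceil$\\\hline
\end{tabular}
\end{center}

The bound $2^{\Theta(m+\log n)}$ holds for general resolution too. In the second row, the upper bounds are from \cite{HGS} and the lower bounds are new. For SBW we prove a resolution lower bound of $2^{\Omega(n-k)}$ and a DPLL upper bound of $2^{O(n-k)}n^{O(1)}$.

The gap between two formulas thus becomes a quantitative law. In both domains, up to polynomial factors, proof size is exponential in $n(1-\AR)$. Backdoor size in MAP follows a different law. It is a $\Theta(1-\AR)$ fraction of all variables up to the second to last value of $k$, and then drops from $\Theta(n)$ to $\lceil\log_2n\rceil$.

Section~\ref{related} reviews earlier work, and Section~\ref{prelim} fixes notation. Section~\ref{sd} states and explains the theorems, and Section~\ref{conclusion} lists what remains open. The full proofs are in Appendix~\ref{proofs}.

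\section{Related Work}\label{related}

The closest work is \cite{HGS}, and we know of no later improvement of its bounds. Its lower bound reduces MAP to the onto functional pigeon hole problem and applies a theorem of Razborov \cite{Raz}. Our resolution lower bounds use Haken's method \cite{Haken} in the form given by Beame and Pitassi \cite{BP}. They also use an idea of \cite{HGS}: a NOOP literal says that a pigeon sits in an earlier hole, or in a later one. For $\MAP_n^1$, a bound of $2^{\Omega(n)}$ already follows by combining \cite{HGS} with \cite{BP}, and the extension to other $k$ is easy. The main work in MAP lies in the matching DPLL upper bound and in the backdoor bounds.

Tree-like refutations of the ordinary pigeon hole formula need size $2^{\Omega(n\log n)}$ \cite{DR}. Dantchev, Galesi, Ghani and Martin \cite{DGGM} show that $2^{O(n)}$ suffices for the binary encoding, by repeatedly passing to an overfull half of the holes. Our upper bound builds on that idea. The additional difficulty is that our $O(m)$ holes lie at unknown positions among $\Theta(n)$ time steps. The way we balance arrivals at the hub against departures is familiar from flow-based planning heuristics \cite{vdB}.

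Backdoors were introduced by Williams, Gomes and Selman \cite{WGS}, and the complexity of finding them is studied in \cite{Sz,DGS}. Our lower bounds use the valid partial assignments of Maneva, Mossel and Wainwright \cite{MMW}, a notion from the study of survey propagation.

Domshlak, Hoffmann and Sabharwal \cite{DHS} examine how abstraction affects the refutation of planning encodings. Shekhovtsov, Sokolov and Zakharov \cite{SSZ} prove resolution lower bounds for formulas describing long cycles in expanders. These works address different questions from ours.

\section{Preliminaries}\label{prelim}

A STRIPS task consists of an initial state, goal facts, and actions with preconditions, add effects and delete effects. For each fact $p$ there is also a NOOP action that requires and adds $p$. We call the other actions \emph{moves}. An action is \emph{present} at step $1$ if its preconditions hold initially. It is present at step $t>1$ if each precondition is added by an action present at step $t-1$. The encoding of \cite{HGS} with $T$ steps has a variable $a(t)$ for each action $a$ present at a step $t\le T$, and three kinds of clauses.
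\begin{itemize}
\item \emph{Precondition clauses.} For $t>1$ and each precondition $p$ of $a$: if $a(t)$ is true, then so is some action of step $t-1$ that adds $p$.
\item \emph{Goal clauses.} Each goal is added by a true action of step $T$.
\item \emph{Mutex clauses.} Two moves of the same step are not both true. Neither are the NOOP for $p$ and a move of the same step that deletes $p$.
\end{itemize}
Absent variables are read as false. For a goal $g$, let $V_g(t)$ be its NOOP variable. We regard $V_g(T+1)$ as the constant true, with the goal clause as its precondition clause. In our tasks no goal holds initially, so $V_g(1)$ is false.

A partial assignment is \emph{UP-consistent} if unit propagation (UP) from it does not produce an empty clause. A \emph{backdoor} is a set of variables with no UP-consistent assignment. A \emph{DPLL refutation} is a binary branching tree whose inner nodes are UP-consistent and whose leaves are not. Its size is its number of nodes. The size of a resolution refutation is its number of clauses. We write $\BD(\phi)$, $\DPLL(\phi)$ and $\Res(\phi)$ for the three minimum sizes.

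A \emph{query tree} is a decision tree in which the answers on every branch falsify some clause. We use three standard facts about a formula with $N$ variables.
\begin{itemize}
\item[(F1)] $\DPLL\ge2\,\BD+1$, since the branching variables form a backdoor.
\item[(F2)] $\Res=O(N\cdot\DPLL)$, since each propagation costs one resolution step.
\item[(F3)] A query tree with $L$ leaves gives $\DPLL\le2L-1$. One follows the tree and skips the variables that UP has set.
\end{itemize}

\section{Analyzing the Whole Scale in Synthetic Domains}\label{sd}

\subsection{MAP}

\subsubsection{Domain Definition}

The map consists of a path $0,1,\dots,2n-3$, and of $n-1$ \emph{spokes}, which are nodes adjacent only to the \emph{hub} $0$. In \cite{HGS} the hub is $L^0$, the path nodes are $L_1^j$, and the spokes are $L_2^1,\dots,L_n^1$. The agent starts at the hub. Moving from $x$ to a neighbor $y$ requires and deletes $at\text{-}x$, and adds $at\text{-}y$ and $visited\text{-}y$.

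Let $k\in\{1,3,\dots,2n-3\}$ and $m=n-(k+1)/2$. The goals are to visit node $k$ and $m$ of the spokes. The other spokes are \emph{idle}. The formula $\MAP_n^k$ is the encoding with
\[
T=2n-2=k+2m-1
\]
steps, one fewer than a plan needs. It has $\Theta(n^2)$ variables.

We write $[x,y]_t$ for the move from $x$ to $y$ at step $t$, and $[x,x]_t$ for the NOOP of $at\text{-}x$, called a \emph{wait}. Both kinds of variable are \emph{arcs}: $[x,y]_t$ leaves the point $(x,t-1)$ and enters the point $(y,t)$. The precondition clause of an arc requires some arc entering the point that it leaves. Two arcs leaving the same point are mutex. The NOOP of $visited\text{-}y$ is $V_y(t)$.

\subsubsection{General Case}

\begin{thm}[MAP, Resolution LB]\label{maplb}
For all $n$ and $k$, $\Res(\MAP_n^k)\ge(10/9)^{\lfloor m/20\rfloor}$.
\end{thm}

Once the walk to $k$ is fixed at the end of the plan, $m$ goal spokes compete for $m-1$ round trips. The next theorem shows that this competition accounts for all of the exponential cost, even without clause learning.

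\begin{thm}[MAP, DPLL UB]\label{mapub}
For all $n$ and $k$, $\DPLL(\MAP_n^k)\le2^{O(m)}n^{O(1)}$.
\end{thm}

The refutation maintains a time interval that has more duties than steps. Let $b$ be the number of its steps that are not spent advancing along the path. A round of queries has $2^{O(b+1)}$ outcomes that need further rounds. In each of them, either $b$ is halved or the length of the interval is divided by $2^{b+1}$. Rounds of the first kind cost a factor $2^{O(m)}$ in total, because $b$ decreases geometrically. Rounds of the second kind are paid for by the shrinking of the interval.

\begin{thm}[MAP, BD size]\label{mapbd}
For $n\ge7$ and $m\ge2$, we have $mn/40\le\BD(\MAP_n^k)\le O(mn)$.
\end{thm}

The lower bound exploits a weakness of UP. If a few early variables are unassigned, UP cannot tell that the agent has not left a copy of itself on an idle spoke. If a few later variables are unassigned as well, the copy can serve several goals at once while the original walks on. For $m=1$ there is no time for the detour to an idle spoke, which explains the jump at the end of the scale. For $k=1$, the theorem shows that the $\Theta(n^2)$ backdoor of \cite{HGS} is optimal up to a constant factor.

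\begin{cor}[MAP, proof size]\label{mapsize}
For $n\ge7$ and $m\ge2$, both $\Res(\MAP_n^k)$ and $\DPLL(\MAP_n^k)$ are $2^{\Theta(m+\log n)}$.
\end{cor}

\begin{proof}
Theorem~\ref{mapub} and (F2) give the upper bounds. For $2\le t\le T$, the formula becomes satisfiable if the precondition clauses of step $t$ are removed: walk straight to $k$, keep $V_k$ true afterwards, and make $V_g(t')$ true for all goal spokes $g$ and $t'\ge t$. Hence $\Res\ge2n-3$. Theorem~\ref{mapbd} and (F1) give $\DPLL\ge\max(3,n/10)$. So for either size $s$ we have $\log n=O(\log s)$. Theorem~\ref{maplb} and (F2) give $m=O(\log s+\log n)$.
\end{proof}

\subsubsection{Asymmetrical Case}

\begin{thm}[MAP asymmetrical case, BD and DPLL optimality]\label{maptop}
For all $n\ge2$,
\[
\BD(\MAP_n^{2n-3})=\lceil\log_2n\rceil
\quad\text{and}\quad
\DPLL(\MAP_n^{2n-3})=2\lceil\log_2n\rceil+1 .
\]
\end{thm}

It was known that no variable can be dropped from one particular backdoor of this size. To exclude all smaller sets, we construct $\lceil\log_2n\rceil$ disjoint sets of variables, each of which meets every backdoor.

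\subsection{SBW}

There are $n$ blocks on a table $t_1$, and they must be piled onto a table $t_2$ that has room for one block. For $0\le k\le n-2$, there are $k$ bad blocks $b_1,\dots,b_k$ and $m=n-k$ good blocks. Good blocks and $b_1$ may be stacked onto $t_2$ or onto a good block. For $j>1$, block $b_j$ may be stacked only onto $b_{j-1}$.

Stacking $x$ onto $y$ requires $ontable(x)$, $clear(x)$, $clear(y)$ and $above(y)$. It adds $on(x,y)$ and $above(x)$, and deletes $ontable(x)$ and $clear(y)$. Unstacking moves reverse these effects. Initially all blocks are clear and on $t_1$, and $t_2$ is clear and counts as above. The goals are $above(x)$ for all blocks $x$. A plan needs $n$ steps, and $\AR=\max(k,1)/n$. The formula $\SBW_n^k$ has $T=n-1$ steps.

\begin{thm}[SBW, Resolution LB]\label{sbwlb}
For $0\le k\le n-2$, $\Res(\SBW_n^k)\ge(10/9)^{\lfloor m/40\rfloor}$.
\end{thm}

With (F2), the case $k=0$ proves the conjecture of \cite{HGS}. The obstacle to a pigeon hole argument is that every move mentions two blocks. We remove it by fixing every second block of the stack in advance.

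\begin{thm}[SBW, DPLL UB]\label{sbwub}
For $0\le k\le n-2$, $\DPLL(\SBW_n^k)\le2^{O(m)}n^{O(1)}$.
\end{thm}

\begin{cor}[MAP and SBW, threshold]
In either domain, let $k=k(n)$. The formulas have polynomial-size resolution refutations iff they have polynomial-size DPLL refutations, iff $1-\AR=O((\log n)/n)$.
\end{cor}

\begin{proof}
In both domains $1-\AR=\Theta(m/n)$. Apply Theorems~\ref{maplb}, \ref{mapub}, \ref{sbwlb} and~\ref{sbwub}, and (F2).
\end{proof}

\section{Conclusions and Further Directions}\label{conclusion}

In MAP and SBW, $\AR$ determines the size of the best refutation up to a polynomial in that size and in $n$. For polynomial proofs it is not enough that $\AR$ tends to $1$. The hardest goal must account for all but $O(\log n)$ steps of the plan. Several questions remain.
\begin{itemize}
\item The constants in our exponents are far apart, and we have not tried to optimize them.
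\item It is conjectured in \cite{HGS} that the backdoor given there for $\MAP_n^1$ is exactly optimal. We prove this only up to a constant factor. We do not determine backdoor sizes in SBW.
\item The lower bound in Theorem~\ref{mapbd} uses the idle spokes, and the fact that a wait is not mutex with moves elsewhere on the map. Removing those spokes, or adding all planning graph mutexes, may change the answer.
\end{itemize}

\appendix
\section{Proofs}\label{proofs}

We prove the resolution lower bounds first, then the DPLL upper bounds, and then the results on backdoors.

\subsection{Resolution Lower Bounds}

Take $r$ pigeons and $r-1$ holes. A \emph{placement} is a set $\pi$ of pairs (pigeon, hole) that fills all holes with distinct pigeons, one per hole. It misses exactly one pigeon. The following lemma is the argument of \cite{BP}, stated in a form that fits both domains.

\begin{lemma}\label{slots}
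Let $r\ge20$, and let $\phi$ be an unsatisfiable CNF. For each pigeon $i$ and hole $h$, let $L(i,h)$ be a set of literals, and put $\alpha_\pi=\bigcup_{(i,h)\in\pi}L(i,h)$. Suppose that
\begin{itemize}
\item[(a)] for no placement $\pi$ does $\alpha_\pi$ contain a literal and its negation;
\item[(b)] for each clause $C$ of $\phi$ there is a pigeon $i$ such that $\alpha_\pi$ meets $C$ whenever $\pi$ places $i$.
\end{itemize}
Then $\Res(\phi)\ge(10/9)^{\lfloor r/20\rfloor}$.
\end{lemma}

\begin{proof}
Let $q=\lfloor r/20\rfloor$, and suppose that a refutation has fewer than $(10/9)^q$ clauses. For a clause $C$ put $C^+=\{(i,h):L(i,h)\cap C\ne\emptyset\}$. Call $C$ \emph{wide} if $|C^+|\ge r^2/5$.

We choose a set $\rho$ of $q$ pairs with distinct pigeons and distinct holes, one pair at a time. At any stage, at most $2rq\le r^2/10$ pairs share a pigeon or a hole with a chosen pair. So each wide clause has at least $r^2/10$ eligible pairs in $C^+$. Some eligible pair therefore lies in $C^+$ for at least a tenth of the wide clauses not yet hit, and we choose it. After $q$ choices, $\rho$ meets $C^+$ for every wide clause of the refutation.

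Call the $r'=r-q$ pigeons outside $\rho$ \emph{free}. Let $I(C)$ be the set of pigeons missed by some placement $\pi\supseteq\rho$ with $\alpha_\pi\cap C=\emptyset$. By (b), $|I(C)|\le1$ for clauses of $\phi$. For the empty clause, $|I(C)|=r'$. By (a), the set $I$ of a resolvent is contained in the union of those of its premises. So the first clause $C$ with $|I(C)|\ge r'/3$ has $|I(C)|\le2r'/3$.

Fix $i\in I(C)$, with a witnessing placement $\pi$. Let $j\notin I(C)$ be a free pigeon, sitting in hole $h$ under $\pi$. Replacing $(j,h)$ by $(i,h)$ gives a placement that contains $\rho$ and misses $j$. Its literals must meet $C$, so $(i,h)\in C^+$. Different $j$ give different $h$. Hence
\[
|C^+|\ge|I(C)|\,(r'-|I(C)|)\ge\tfrac29(0.95\,r)^2\ge r^2/5 .
\]
So $\rho$ meets $C^+$. This forces $I(C)=\emptyset$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maplb}]
We may assume $m\ge20$. The pigeons are the $m$ goal spokes. Given $\pi$, the agent makes a round trip to spoke $g$ in steps $2h-1$ and $2h$, for each $(g,h)\in\pi$. It then walks to $k$, arriving at step $T-1$. In $\alpha_\pi$ the arcs of this walk are true, and all other arcs are false. For $(g,h)\in\pi$, the variable $V_g(t)$ is true iff $t\ge2h$. For the missing spoke $g$, the variables $V_g(t)$ are unassigned. Of the remaining variables, only $V_k(T)$ is true.

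Let $L(g,h)$ consist of the values of the arcs of steps $2h-1$ and $2h$, the values of the $V_g(t)$, and all values that do not depend on $\pi$. Then $\alpha_\pi$ has the required form, and (a) holds. A clause contains variables $V_y(t)$ for at most one node $y$. Unless $y$ is the missing spoke, the clause is fully assigned, and it is satisfied because the walk is executable and visits all other goals. This is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sbwlb}]
We may assume $m\ge40$. Take $r=\lceil m/2\rceil$ good blocks as pigeons. List the other blocks as $c_1,\dots,c_{n-r}$, with the good ones first and then $b_1,\dots,b_k$. Since $m-r\ge r-1$, the blocks $c_1,\dots,c_{r-1}$ are good. If $\pi$ puts pigeon $p_h$ into hole $h$, we stack the blocks in the order
\[
p_1,\,c_1,\,p_2,\,c_2,\,\dots,\,p_{r-1},\,c_{r-1},\,c_r,\,\dots,\,c_{n-r}.
\]
This is an executable sequence of $n-1$ moves. In $\alpha_\pi$ these moves are true. All other moves, and all NOOPs of facts $on(x,y)$, are false. The NOOPs of the three unary facts about the missing pigeon are unassigned. Every other NOOP of step $t$ is true iff its fact holds both before and after step $t$.

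The moves of steps $2h-1$ and $2h$ depend only on $p_h$, and the moves after step $2r-2$ do not depend on $\pi$. The unary facts about a stacked block depend only on its position in the order. So let $L(p,h)$ consist of the values of the moves of steps $2h-1$ and $2h$, the values of the unary NOOPs of $p$, and all values that do not depend on $\pi$. Then (a) holds.

A clause contains NOOPs of at most one fact. Unless this is a unary fact about the missing pigeon, the clause is fully assigned. It is then satisfied, because the sequence is executable, uses no precondition $on(x,y)$, and achieves all other goals. This is (b).
\end{proof}

\subsection{DPLL Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{mapub}]
By (F3) it suffices to construct a query tree. A value is \emph{known} if it is a constant or has been queried on the current branch. Known values are not queried again. To \emph{scan} a list of variables is to query them in order until one is true. A scan of $N$ variables has at most $N+1$ outcomes.

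\medskip\noindent\textbf{Markers.}
The \emph{markers} of step $t$ are the arcs entering a point $(x,t)$ with $x\in\{1,\dots,2n-3\}$, which have \emph{height} $x$, and the variable $V_k(t)$, which has height $k$. A step has at most four markers of each height. Call $[x-1,x]_t$ a \emph{climbing} move. The clauses have the following property.
\begin{itemize}
\item[(K)] Let $w$ be a marker of step $t$ and height $x$. If $w$ is not climbing, it has a precondition clause whose positive literals are all markers of step $t-1$ and height at least $x$. If $w$ is climbing and $x\ge2$, the same holds with height $x-1$.
\end{itemize}
Let $X(t)$ be the greatest height of a true marker of step $t$, or $0$ if there is none. The \emph{lag} at time $t$ is $\lambda(t)=t-X(t)$. To \emph{probe} $t$ is to scan its markers by decreasing height. This determines $X(t)$, with at most four outcomes for each value. Time $0$ counts as probed, with $X(0)=0$.

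\medskip\noindent\textbf{Inversions.}
An \emph{inversion} is a pair of probed times $u<u'$ with $\lambda(u)>\lambda(u')$. We claim that a branch with an inversion can be finished with $O(n^2)$ leaves. Call a marker of step $t$ \emph{fast} if its height exceeds $t-\lambda(u)$. All fast markers of step $u$ are known to be false, and one of step $u'$ is known to be true. Scan the fast markers of steps $u+1,\dots,u'$ in order of time. The first true one has height at least $2$. By (K), it has a precondition clause whose positive literals are fast markers of the previous step. That clause is falsified.

\medskip\noindent\textbf{Crowded intervals.}
Put $Y(t)=X(t)+1$ if $X(t)\ge1$, and $Y(t)=0$ otherwise. A \emph{crowded interval} consists of probed times $s<s'$ with $\lambda(s)\le\lambda(s')$, a set $S$ of goal spokes, and bits $h,h'$, such that the following hold.
\begin{itemize}
\item[(C1)] For $g\in S$, $V_g(s+1)$ is known to be false and $V_g(s'+1)$ is known to be true.
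\item[(C2)] If $h=0$, the arcs $[0,y]_{s+1}$ with $y\in S\cup\{0,1\}$ are known to be false. If $h'=1$, some arc leaving $(0,s')$ is known to be true.
\item[(C3)] $2|S|+Y(s')-Y(s)+h'-h>s'-s$.
\end{itemize}
Its \emph{length} is $\ell=s'-s$, and its \emph{slack} is $b=\lambda(s')-\lambda(s)$. We have $Y(s')-Y(s)+h'-h\ge\ell-b-2$, so (C3) holds whenever $|S|=b+2$. Shrinking $S$ preserves (C1) and (C2). We may therefore always assume $|S|\le b+2$.

The tree begins by probing $T$. If $X(T)<k$, the goal clause for $k$ is falsified. Otherwise $[0,T]$ is crowded, with all goal spokes, $h=1$ and $h'=0$, because the left side of (C3) is at least $2m+k=T+1$. Its slack is at most $2m-1$.

\medskip\noindent\textbf{Intervals of length one.}
Let $t=s'=s+1$. Query the moves of step $t$ until two are true or none is left, and query $[0,0]_t$. There are $O(n^2)$ outcomes. Suppose that in one of them the known values falsify no clause. Then all moves of step $t$ are known, and at most one is true. We make three observations.
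\begin{itemize}
\item For $g\in S$, the move $[0,g]_t$ is true, by (C1) and the precondition clause of $V_g(t+1)$.
\item If $X(t)>X(s)$, then by (K) we have $X(t)=X(s)+1$, and the climbing move of that height is true.
\item If $h'=1$, then $[0,0]_t$ or a move into the hub is true, by (C2) and a precondition clause.
\end{itemize}
Suppose first that a move from the hub into $S\cup\{1\}$ is true. Then $h=1$ by (C2), and $h'=0$ by the mutex clauses. Also $2|S|+Y(t)-Y(s)\le2$.

Suppose next that no such move is true. Then $S=\emptyset$. We have $Y(t)-Y(s)\le1$, with equality only if a climbing move is true. We have $h'-h=1$ only if a move into the hub is true. These two events exclude each other.

In both cases the left side of (C3) is at most $1$, a contradiction. So every outcome falsifies a clause.

\medskip\noindent\textbf{One round.}
Now let $\ell\ge2$. Put $q=\min(\ell,2^{b+1})$, and choose a grid $s=u_0<\dots<u_q=s'$ with gaps of length at most $\lceil\ell/2^{b+1}\rceil$. Put $\mu=\lambda(s)+\lfloor b/2\rfloor$.

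We first find the largest $j<q$ with $\lambda(u_j)\le\mu$. For $j=q-1,\dots,1$ in turn, scan the markers of step $u_j$ that have height at least $u_j-\mu$, by decreasing height. Stop as soon as a marker is true. Stop also after the scan of a step $u_j\le\mu$. If we never stop, then $j=0$. In every case $u_j$ has now been probed. All of this is a single scan, with at most four outcomes for each pair $(j,\lambda(u_j))$. Next, probe $u_{j+1}$.

So far there are $O(qn^2)$ outcomes. We finish those with an inversion as above, using $O(2^{b+1}n^4)$ leaves in total. In the others,
\[
\lambda(s)\le\lambda(u_j)\le\lambda(u_{j+1})\le\lambda(s'),
\]
so there are at most $16q(b+1)^2$ of them.

In each of these, and for each $u\in\{u_j,u_{j+1}\}\setminus\{s,s'\}$, query $V_g(u+1)$ for $g\in S$, and $[0,y]_{u+1}$ for $y\in S\cup\{0,1\}$. Give $u$ the bit $1$ if one of these arcs is true, and the bit $0$ otherwise. This takes at most $4b+12$ queries. The round therefore has at most $16q(b+1)^22^{4b+12}\le2^{17(b+1)}$ unfinished outcomes.

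The times $u_j$ and $u_{j+1}$ cut $[s,s']$ into at most three pieces. By (C1), each $g\in S$ can be assigned to one piece $[u,u']$ with $V_g(u+1)$ false and $V_g(u'+1)$ true. With these sets, and with the bits of its end points, every piece satisfies (C1) and (C2). Both sides of (C3) add up over the pieces. So some piece is crowded, and we continue with it.

\medskip\noindent\textbf{Size.}
Define the \emph{rank} of a crowded interval as $\Psi=5b+\lceil\log_2\ell\rceil$ if $\ell\ge2$, and as $\Psi=0$ if $\ell=1$. We claim that a round lowers the rank by at least $b+1$.

This is clear if the new piece has length one. Otherwise, note that neither slack nor length increases. If the piece is a gap of the grid, then $\lceil\log_2\ell\rceil$ drops by at least $b+1$. If $b=0$, then $q=2$, and every piece is a gap. In the remaining case $b\ge1$, and the piece is $[s,u_j]$, or it is $[u_{j+1},s']$ with $j+1<q$. Its slack is at most $b/2$, because $\lambda(u_j)\le\mu$, respectively $\lambda(u_{j+1})>\mu$. The rank then drops by at least $5b/2\ge b+1$. This proves the claim.

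It follows by induction that, for a suitable constant $c$, an interval of rank $\Psi$ is finished with at most $cn^42^{18\Psi}$ leaves. Indeed, for $\ell\ge2$ we have $\Psi\ge b+1$, and the number of leaves is at most
\[
cn^42^{b+1}+2^{17(b+1)}\cdot cn^42^{18(\Psi-b-1)}\le cn^42^{18\Psi}.
\]
The initial probe has $O(n)$ outcomes, and the initial rank is at most $10m+\lceil\log_2T\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sbwub}]
We use the same tree, with the following changes. For $1\le x<k$, the markers of height $x$ are the two actions that add $above(b_{x+1})$. These are its NOOP, and the move stacking $b_{x+1}$ onto $b_x$, which is the climbing move. Property (K) holds because that move requires $above(b_x)$. The set $S$ now contains goals for good blocks and for $b_1$. We drop the bits, their queries, and (C2). We replace (C3) by
\[
|S|+X(s')-X(s)>s'-s .
\]
This says that $|S|>b$, so we may again assume $|S|\le b+2$.

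After probing $T$, either the goal clause for $b_k$ is falsified or $X(T)=\max(k-1,0)$. In the second case, let $S$ contain the goals for all good blocks, and for $b_1$ if $k\ge1$. Then $|S|+X(T)=n>T$, so $[0,T]$ is crowded, with slack at most $m$.

For an interval of length one, query the $O(n^2)$ moves of its step until two are true or none is left. This has $O(n^4)$ outcomes. Suppose that no clause is falsified. Then each goal in $S$ is added by a true move. Also $X$ rises by at most $1$, and only if a climbing move is true. These moves are distinct, so $|S|+X(s')-X(s)\le1$, a contradiction.

Apart from the dropped bits, the treatment of inversions, the rounds and the size estimate are unchanged.
\end{proof}

\subsection{MAP Backdoors}

Call a variable \emph{open} if a partial assignment leaves it unassigned. Following \cite{MMW}, a partial assignment is \emph{valid} if every clause has a true literal or at least two open ones.

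\begin{lemma}\label{valid}
A set $B$ is a backdoor iff every valid assignment leaves some variable of $B$ open.
\end{lemma}

\begin{proof}
UP extends a UP-consistent assignment of $B$ to a valid assignment. Conversely, suppose that a valid assignment $\sigma$ sets all of $B$. Starting from $\sigma|_B$, UP derives only literals that are true in $\sigma$, so it produces no empty clause.
\end{proof}

The \emph{supporters} of a MAP variable are the positive literals of its precondition clause. A partial assignment is valid if it satisfies two conditions.
\begin{itemize}
\item[(V1)] After step $1$, every true variable has a true supporter or two open ones, and every open variable has a supporter that is not false. This includes the constants $V_g(T+1)$.
\item[(V2)] Every variable that is mutex with a true variable is false.
\end{itemize}
We build such assignments from two sets of open variables. For a spoke $u$, the \emph{fan} $F(u,a)$ consists of
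\[
[0,u]_{a+1},\ \ [u,0]_{a+2},\ \ [u,u]_{a+2},\ \ [0,u]_{a+3},\ \ [u,u]_{a+3},\ \ V_u(a+2),\ \ V_u(a+3).
\]
For $L\ge2$ and $z=x+L-1$, the \emph{slide} $D(x,a,L)$ consists of
\[
[x+j-1,x+j]_{a+j}\ \ (1\le j<L),\quad [z-1,z-1]_{a+L-1},\quad [z-1,z]_{a+L},\quad [z,z]_{a+L}.
\]
The fan starts at the point $(0,a)$, and the slide at $(x,a)$. Their variables satisfy (V1) if the starting point is $(0,0)$ or is entered by an arc that is not false. The fan provides two open supporters for $V_u(a+4)$, and two for every arc leaving $(u,a+3)$. The slide provides two for every arc leaving $(z,a+L)$. So these variables may be made true.

In the constructions below, the moves and waits made by \emph{agents} are true. If a goal node $g$ is entered by a true move at step $t$, or a fan on $g$ ends at step $t$, then $V_g(t')$ is true for all $t'>t$. All variables not mentioned are false. An agent may simply stop, since no clause requires an arc to have a successor.

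\subsubsection{General Case}

\begin{proof}[Proof of Theorem~\ref{mapbd}, lower bound]
Let $|B|<mn/40$. We construct a valid assignment whose open variables avoid $B$. Call a fan or a slide \emph{blocked} if it meets $B$. A variable lies in at most two fans, and in at most three slides with $L=3$. So fewer than $mn/20$ fans, and fewer than $3mn/40$ such slides, are blocked.

\medskip\noindent\textbf{Case 1, $m\ge4$ and $m>n/4$.}
We have $(m-2)^2\ge m^2/4>mn/20$. So for one of the $m-2$ values $i\in\{0,\dots,m-3\}$, there are three goal spokes $g$ with $F(g,2i)$ unblocked. Make these three fans open.

An agent makes round trips to $i$ other goal spokes in steps $1,\dots,2i$. After the fans, it returns from one of their spokes to the hub at step $2i+4$. It makes round trips to the remaining goal spokes, and walks to $k$. This takes $2(m-3)+4+k=T-1$ steps. Condition (V1) holds by construction. Condition (V2) holds because a step with a true arc has no other true or open arc.

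\medskip\noindent\textbf{Case 2, $4\le m\le n/4$.}
Let $p=\lfloor(m-4)/2\rfloor$. Each of the ranges $0\le i\le p$ and $p\le j\le m-4$ contains at least $(m-3)/2\ge m/8$ integers.

For some $i$ in the first range, fewer than $2n/5$ fans $F(u,2i)$ are blocked. There are at least $3n/4-1$ idle spokes, and $n\ge16$. So we can fix two idle spokes $u,u'$ with $F(u,2i)$ and $F(u',2i)$ unblocked.

The range $2m\le a\le k$ contains $2n-4m\ge n$ integers. Call such an $a$ \emph{good} if $F(g,a)$ is unblocked for at least four goal spokes $g$. Any other $a$ accounts for at least $m-3\ge m/4$ blocked fans. So more than $4n/5$ values are good. Hence there are more than $mn/10$ pairs $(j,a)$ with $j$ in the second range and $a$ good. With $x=a-2j-5$, they give distinct slides $D(x,a,3)$, where $3\le x\le k-5$. Fix a pair whose slide is unblocked, and a set $S$ of four goal spokes $g$ with $F(g,a)$ unblocked.

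The assignment has two agents $A$ and $Z$, and six phases.
\begin{enumerate}
\item In steps $1,\dots,2i$, $A$ makes round trips to $i$ goal spokes outside $S$.
\item The fans $F(u,2i)$ and $F(u',2i)$ are open. Afterwards $A$ continues from $u$, and $Z$ starts from $u'$.
\item $A$ returns to the hub, makes round trips to $j-i$ further goal spokes outside $S$, and walks to $x$. It arrives at step $2j+4+x=a-1$. Meanwhile $Z$ waits at $u'$.
\item At step $a$, $Z$ moves to the hub and $A$ waits.
\item The slide $D(x,a,3)$ and the fans $F(g,a)$, $g\in S$, are open. Afterwards $A$ continues from $x+2$, and $Z$ from a spoke in $S$.
\item $Z$ visits the remaining $m-4-j$ goal spokes, using two moves for each, while $A$ waits. Then $Z$ stops, and $A$ walks to $k$.
\end{enumerate}
The last move is at step $a+3+2(m-4-j)+(k-x-2)=T-1$. All goals are covered, and (V1) holds by construction. No step contains both a true and an open arc. No step contains two true moves, and the two agents never leave the same point. So (V2) holds.

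\medskip\noindent\textbf{Case 3, $m\in\{2,3\}$.}
Here $|B|<3n/40$, and there are at least $n-4$ idle spokes. A variable mentions at most one spoke. As $n\ge7$, there are two idle spokes $u,u'$ that no variable of $B$ mentions. The range $3\le a\le k-2$ contains at least $2n-11>4|B|$ integers. So we can fix an $a$ in this range such that $B$ has no variable of steps $a+1,\dots,a+4$. Make the following variables open:
\begin{itemize}
\item $[0,u]_1$, $[0,u']_1$, $[u,0]_2$ and $[u',0]_2$;
\item $[u,u]_t$ for $2\le t\le a$, and $[u,0]_{a+1}$;
\item the fans $F(g,a+1)$ for all goal spokes $g$, and the slide $D(a-2,a,4)$.
\end{itemize}
None of them is in $B$. The point $(0,2)$ is entered by two open arcs. An agent walks from there to $(a-2,a)$. After the slide it walks from $(a+1,a+4)$ to $k$, arriving at step $k+3\le T$. Condition (V1) holds by construction. The only open arcs that share a step with a true arc are waits at $u$. These are not mutex with moves on the path, so (V2) holds.

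\medskip
In each case, Lemma~\ref{valid} shows that $B$ is not a backdoor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mapbd}, upper bound]
If $k\le2m$, then $2n-1\le4m$, and the set of all variables has size $O(mn)$. So let $k>2m$.

Define the \emph{delay} of a point $(x,t)$ as $t-x$ if $x$ is on the path, and as $t+1$ if $x$ is a spoke. Delay never decreases along an arc. Let $B$ consist of the variables $V_k(t)$ and of all arcs that enter a point of delay at most $2m-1$. Each of the first $2m-1$ steps contributes $O(n)$ variables, and each later step contributes $O(m)$. So $|B|=O(mn)$.

Suppose that a valid assignment sets all of $B$. Every move into $k$ is in $B$, since $T-k=2m-1$. Following supporters back from $V_k(T+1)$, we find a true move into some point $(k,t_0)$. All supporters of an arc in $B$ are in $B$. So there is a path $P$ of true arcs from $(0,0)$ to $(k,t_0)$.

By induction on $t\le t_0$, every arc of step $t$ outside $P$ is false. Indeed, either it leaves the same point as the arc of $P$ and is mutex with it, or all its supporters are false. Consequently, every later arc that is not false lies on a path starting at $(k,t_0)$. Since $T-t_0\le2m-1<k$, no such arc enters a spoke.

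For each goal spoke $g$, following supporters back from $V_g(T+1)$ gives a move into $g$ that is not false. This move must lie on $P$. So $P$ is a plan with at most $T$ steps, which is impossible. By Lemma~\ref{valid}, $B$ is a backdoor.
\end{proof}

\subsubsection{Asymmetrical Case}

\begin{proof}[Proof of Theorem~\ref{maptop}]
It is proved in \cite[Section 5.1]{HGS} that $\MAP_n^{2n-3}$ has a DPLL refutation of size $2\lceil\log_2n\rceil+1$. By (F1), it remains to show that every backdoor has at least $\lceil\log_2n\rceil$ variables.

Here $T=k+1$, and there is a single goal spoke $g$. For $0\le a\le n-2$, let $U_a$ consist of
\begin{itemize}
\item the slide $D(a,a,a+2)$, which leads from $(a,a)$ to $(2a+1,2a+2)$;
\item the moves $[a-j+1,a-j]_{a+j}$ for $1\le j\le a$, which lead from $(a,a)$ to $(0,2a)$;
\item the variables $[0,g]_{2a+1}$, $[0,0]_{2a+1}$, $[0,g]_{2a+2}$ and $V_g(2a+2)$;
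\item the variable $V_k(T)$, if $2a+1=k$.
\end{itemize}
Make $U_a$ open. Make true the climbing moves from $(0,0)$ to $(a,a)$, the climbing moves from $(2a+1,2a+2)$ to $(k,T)$, and $V_g(t)$ for $t\ge2a+3$. Make all other variables false.

The true variable $V_g(2a+3)$ has the open supporters $V_g(2a+2)$ and $[0,g]_{2a+2}$. If $2a+1<k$, the goal clause for $k$ contains a true move. If $2a+1=k$, it contains the open variables $[k-1,k]_T$ and $V_k(T)$, and the latter has the open supporter $[k-1,k]_{T-1}$. The rest of (V1) is immediate. The open arcs lie in steps $a+1,\dots,2a+2$, which contain no true arc, and every other step has exactly one true arc. So (V2) holds. By Lemma~\ref{valid}, every backdoor meets $U_a$.

Now take $a=2^i-1$ for $0\le i\le\lfloor\log_2(n-1)\rfloor$. These are $\lceil\log_2n\rceil$ values. The set $U_a$ lies in steps $2^i,\dots,2^{i+1}$. So two of the sets can meet only for consecutive values $a$ and $a'=2a+1$, and only in step $a'+1$. The variables of $U_{a'}$ in that step are the two moves leaving node $a'$, and $U_a$ contains neither. The sets are therefore disjoint, which proves the bound.
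\end{proof}

\end{document}
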